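\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathscr C}

\title{Optimal attenuation of unmatched disturbances\\ for the heat equation with localized control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation in a bounded smooth domain $\Omega$, with a control acting in $\omega$ and an unknown disturbance acting in an arbitrary measurable set $G$. The goal is to protect a region $O$, in the mean-square sense. The sets $O$ and $\omega$ are smooth, with disjoint closures contained in $\Omega$. We prove that the effect of the disturbance on $O$ can be made arbitrarily small if and only if almost every point of $G$ can be joined to $\omega$ by a path avoiding $\overline O$. If $\omega$ meets every component of $\Omega\setminus\overline O$, we compute the optimal attenuation level for every $G$. It is given by a clamped plate problem on $O$, and does not depend on the size or the position of $\omega$. In both situations, a control gain $K$ reaches the optimal level up to $C/\log K$, and this order is sharp in general. These bounds are attained by static state feedbacks, in which the multivalued sign operator rejects an additional matched disturbance exactly. When $G$ is smooth and stays away from $O$ and $\partial\Omega$, we also characterize the sensor locations outside $\overline G$ that allow arbitrary attenuation by output feedback.
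\end{abstract}

\section{Introduction}

A diffusion process is usually actuated on a small part of its domain, and it is exposed to sources that the designer neither chooses nor measures. A disturbance is called matched when it enters through the control channel. This is a convenient hypothesis, since the control can then oppose the disturbance at the place where it acts. For a localized actuator it is also a severe one, because it requires all the unknown sources to lie inside the actuator.

The matched case is well developed. Zheng and Li \cite{ZL} obtained asymptotic stability for the multidimensional heat equation by active disturbance rejection. Calle, Guzm\'an and Parada \cite{CGP} reached any exponential rate by adding a multivalued sign term to the frequency Lyapunov feedback of Xiang \cite{X}. With Prada, they extended this design to the Stokes and Navier--Stokes systems \cite{CGPP}. Abstract results on input disturbances can be found in \cite{BMP,HP,LRC}. If the disturbance is generated by a known finite-dimensional exosystem, one may use the internal model principle instead \cite{ZGP}. We start from \cite{CGP}, and ask what can be achieved when the disturbance is neither matched nor modeled.

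A persistent source acting away from the actuator prevents the whole state from tending to zero. One can still try to keep its effect out of a prescribed region. This is a disturbance decoupling problem, or an almost decoupling problem in the sense of Willems \cite{W} if an arbitrarily small residual is allowed. In infinite dimension, decoupling has been studied through invariant subspaces \cite{C,Z}, and attenuation levels are characterized by the solvability of Riccati equations \cite{vK}. These criteria do not say which positions of the actuator are good. For self-adjoint negative generators, Bergeling, Morris and Rantzer \cite{BMR} found the optimal $H^\infty$ feedback in closed form, the worst disturbance being static. Their output contains the whole state, whereas here the control has to act through a region where the state is not penalized.

The problem is also related to Runge approximation. Qualitative theorems for parabolic equations are proved in \cite{J,EGP}, and quantitative ones in \cite{RS} for elliptic equations and in \cite{DK} for classes of constant coefficient operators. Active thermal cloaking \cite{CDGG} uses multipolar sources to cancel a known temperature field. For feedback purposes, the approximation has to be causal and uniform over an infinite time interval. It also has to hold up to the boundary of the protected region, which the disturbance may touch.

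This work gives a topological condition that is necessary and sufficient for almost decoupling. When the actuator meets every component of the complement of the protected region, it gives the exact optimal attenuation level, wherever the disturbance acts. It also estimates the price of almost decoupling. With a control gain $K$, the residual is of exact order $1/\log K$ if the disturbance touches the protected region along an open piece of its boundary. It lies between two negative powers of $K$ if the disturbance stays away from this region and from the outer boundary, unless the actuator separates the two, in which case it vanishes for large $K$. To our knowledge, these results are new.

The main tool is a logarithmic interpolation inequality with the optimal exponent, which holds up to the lateral boundary and up to the final time. Interior inequalities of H\"older type are classical \cite{AEWZ,EFV}. To reach the boundary, we extend the solution holomorphically to a right-angled sector along each normal line. This angle is familiar from the description of the reachable states of the heat equation \cite{MRR,SW}. The passage from the inequality to a feedback uses the game argument of $H^\infty$ control \cite{T,vK}, and the sign term is handled as in \cite{CGP}.

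Section \ref{S2} states the problem and the results. Section \ref{S3} proves the interpolation inequality and the upper bounds. The feedback is designed in Section \ref{S4}, and the closed loop is solved in Section \ref{S5}. Section \ref{S6} contains the lower bounds, Section \ref{S7} treats localized measurements, and Section \ref{S8} lists some open questions.

\section{Problem Statement}\label{S2}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. We study
\begin{equation}\label{P}\tag{P}
\begin{cases}
y_t-\Delta y=\chi_\omega(u+d_0)+\chi_G\,d,&(t,x)\in(0,\infty)\times\Omega,\\
y=0,&(t,x)\in(0,\infty)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Here $u$ is the control, $d_0$ is a matched disturbance and $d$ is an unmatched one. We regard $u$ and $d$ as vanishing outside $\omega$ and $G$, respectively. The region to be protected is denoted by $O$. The case $G=\emptyset$ is the system of \cite{CGP}.

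We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and
\[
\|v\|_E=\|v\|_{L^2(E)},\qquad \|v\|_{E,T}=\|v\|_{L^2((0,T)\times E)},\quad 0<T\le\infty .
\]
The Dirichlet Laplacian has domain $\mathcal D=H^2(\Omega)\cap H^1_0(\Omega)$, and $\tau_1>0$ is the first eigenvalue of $-\Delta$. The set $\sign(f)$ is $\{f/\|f\|\}$ if $f\ne0$, and the closed unit ball of $L^2(\Omega)$ if $f=0$. Unless otherwise stated, $C,c,\alpha,\beta,\mu$ are positive constants which depend only on the sets involved and on the rate $\lambda$ introduced below. They may change from line to line. We assume throughout:
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $O$ and $\omega$ are nonempty open sets with smooth boundaries, whose closures are disjoint and contained in $\Omega$. The set $G\subset\Omega$ is measurable.
\item\label{A2} $d,d_0\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$, and $\|d_0(t)\|\le D$ almost everywhere, for a known $D\ge0$.
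\end{enumerate}

For $y_0=0$ and $d_0=0$, define the attenuation level available with control gain $K$ by
\[
\gamma(K)=\sup_{\|d\|_{G,\infty}\le1}\ \inf_{\|u\|_{\omega,\infty}\le K}\|y\|_{O,\infty}.
\]
It is nonincreasing and at most $1/\tau_1$. In this definition $u$ may depend on $d$ in any way. Hence a lower bound for $\gamma(K)$ applies to every feedback, linear or not, such that $\|u\|_{\omega,\infty}\le K\|d\|_{G,\infty}$.

Let $U$ be the union of the connected components of $\Omega\setminus\overline O$ that meet $\omega$, and set
\begin{equation}\label{gstar}
\gamma_*=\sup\Big\{\frac{\|p\|_G}{\|\Delta p\|}\ :\ p\in\mathcal D\setminus\{0\},\quad p=0\text{ in }U,\quad \Delta p=0\text{ in }\Omega\setminus\overline O\Big\}.
\end{equation}
Two geometric conditions will appear:
\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item\label{G1} $U=\Omega\setminus\overline O$. This holds for every $\omega$ if $\Omega\setminus\overline O$ is connected.
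\item\label{G2} $|G\setminus U|=0$.
\end{enumerate}

\begin{thm}[Optimal level]\label{T1}
One has $\gamma(K)\ge\gamma_*$ for every $K$, and $\gamma_*=0$ if and only if \ref{G2} holds. Under \ref{G1} or \ref{G2},
\begin{equation}\label{main}
\gamma_*\le\gamma(K)\le\gamma_*+\frac{C}{\log K},\qquad K\ge2 .
\end{equation}
In particular, $\gamma(K)\to0$ as $K\to\infty$ if and only if \ref{G2} holds. Under \ref{G1},
\[
\lim_{K\to\infty}\gamma(K)=\sup_{p\in H^2_0(O)\setminus\{0\}}\frac{\|p\|_{G\cap O}}{\|\Delta p\|_O}.
\]
\end{thm}

\begin{rem}
If \ref{G1} holds and $G=\Omega$, the limit is $\Lambda_1(O)^{-1/2}$, where $\Lambda_1(O)$ is the first eigenvalue of $\Delta^2$ in $O$ with clamped boundary conditions. For the unit disc this is about $1/10.22$. Keeping the temperature equal to zero on all of $\partial O$ only gives the inverse of the first Dirichlet eigenvalue, about $1/5.78$.
\end{rem}

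\begin{thm}[Price of decoupling]\label{T2}
Assume \ref{G2}, and let $K\ge2$.
\begin{enumerate}
\item If $G\supset B_r(x_0)\setminus\overline O$ for some $x_0\in\partial O$ and $r>0$, then $c/\log K\le\gamma(K)\le C/\log K$.
\item If $\overline G\subset U$, then $\gamma(K)\le CK^{-\alpha}$.
\item If some component of $\Omega\setminus\overline\omega$ meets both $O$ and $G$ in sets of positive measure, then $\gamma(K)\ge cK^{-\beta}$. Otherwise $\gamma(K)=0$ for large $K$, and this is achieved by a control that depends linearly and causally on $d$.
\end{enumerate}
\end{thm}

The upper bounds in \eqref{main} and in the second item require no knowledge of $d$. Under \ref{G2} they are also compatible with rapid stabilization.

\begin{thm}[Static feedback]\label{T3}
Assume either \ref{G2} and $\lambda\ge0$, or \ref{G1} and $\lambda=0$. There is $C$ with the following property. For every $\kappa\ge8$, and with $\gamma=\gamma_*+C/\log\kappa$, there is a bounded, self-adjoint and coercive operator $\CC$ on $L^2(\Omega)$ such that \eqref{P} with
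\begin{equation}\label{feedback}
u=\tilde u+\hat u,\qquad \tilde u=-\kappa^2\chi_\omega\CC y,\qquad \hat u\in-D\chi_\omega\sign(\chi_\omega\CC y)
\end{equation}
has a unique weak solution $y\in C([0,\infty);L^2(\Omega))$. With $V(y)=(\CC y,y)$, it satisfies, for all $T>0$,
\begin{equation}\label{diss}
e^{2\lambda T}V(y(T))+\int_0^Te^{2\lambda t}\Big(\|y\|_O^2+\frac{\|\tilde u\|^2}{\kappa^2}+\frac{\|y\|^2}{2\kappa^2}\Big)dt
\le V(y_0)+\gamma^2\int_0^Te^{2\lambda t}\|d\|^2dt .
\end{equation}
If $\overline G\subset U$, one can take $\gamma=C\kappa^{-\alpha}$.
\end{thm}

\begin{rem}
For $D=\lambda=0$ and $y_0=0$, the feedback is linear, has attenuation level at most $\gamma$, and has control gain at most $\kappa\gamma$. If \ref{G2} holds, $\lambda>0$ and $\|d(t)\|\le D'$, then \eqref{diss} shows that $y$ is bounded in $L^2(\Omega)$ and that
\[
\Big(\lambda\int_t^{t+1/\lambda}\|y(s)\|_O^2\,ds\Big)^{1/2}\le C_\kappa e^{-\lambda t}\|y_0\|+2\gamma D',\qquad t\ge0 .
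\]
For $d=0$ it gives $\|y(t)\|\le C_\kappa e^{-\lambda t}\|y_0\|$, which is the rapid stabilization obtained in \cite{CGP}.
\end{rem}

Finally, suppose that $y$ is measured only on a set $\omega_s$, and that $d_0=0$. An \emph{output feedback} is a causal map from $\chi_{\omega_s}y$ to $u$ for which the closed loop has a unique solution. It \emph{attains the level} $\varepsilon$ if there is $K<\infty$ such that, for $y_0=0$ and every $d$, one has $\|y\|_{O,\infty}\le\varepsilon\|d\|_{G,\infty}$ and $\|u\|_{\omega,\infty}\le K\|d\|_{G,\infty}$.

\begin{thm}[Localized sensor]\label{T4}
Let $d_0=0$. Let $G$ be a nonempty smooth open set with $\overline G\subset\Omega\setminus\overline O$, and let $\omega_s\subset\Omega\setminus\overline G$ be nonempty and open. Let $U_s$ be the union of the components of $\Omega\setminus\overline G$ that meet $\omega_s$. Every level $\varepsilon>0$ is attained by an output feedback if and only if
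\[
G\subset U\qquad\text{and}\qquad O\subset U_s .
\]
In that case, for each $\varepsilon\in(0,1)$ there is a finite rank operator $F:L^2(\omega_s)\to L^2(\omega)$, with $\|F\|\le C\varepsilon^{-\beta}$, such that the controller
\begin{equation}\label{outfb}
u=F\chi_{\omega_s}(y-z),\qquad z_t-\Delta z=\chi_\omega u,\quad z|_{\partial\Omega}=0,\quad z(0)=0
\end{equation}
gives
\begin{equation}\label{outest}
\|y(t)\|_O\le C\varepsilon^{-\beta}e^{-\tau_1t/2}\|y_0\|+\varepsilon\int_0^te^{-\tau_1(t-s)/2}\|d(s)\|\,ds,\qquad t\ge0 .
\end{equation}
\end{thm}

Thus the sensor and the actuator may both be small, and much farther from $G$ and $O$ than these two sets are from each other.

\section{Interpolation Inequality}\label{S3}

The next proposition plays the role that the spectral inequality plays in \cite{CGP,X}. Both sides are measured on the same interval $(0,T)$, and the constants do not depend on $T$. These two features are what allows a static feedback to be built from it.

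\begin{prop}\label{interp}
Let $W\subset\R^n$ be a bounded connected open set with smooth boundary, let $\omega'\subset W$ be nonempty and open, and let $\lambda\ge0$. Suppose that $p\in L^2(0,T;H^2(W))\cap H^1(0,T;L^2(W))$ satisfies
\[
p_t-\Delta p-\lambda p=0\ \text{ in }(0,T)\times W,\qquad p(0)=0,
\]
and put $N=\|p\|_{L^2(0,T;H^2(W))}$. Then, for every compact set $E\subset W$,
\begin{equation}\label{holder}
\max_{|j|\le2}\ \sup_{x\in E}\|\partial_x^jp(\cdot,x)\|_{L^2(0,T)}\le C\|p\|_{\omega',T}^{\alpha}N^{1-\alpha},
\end{equation}
with $\alpha\in(0,1)$. Moreover,
\begin{equation}\label{log}
\|p\|_{W,T}\le ChN+e^{1/h}\|p\|_{\omega',T},\qquad 0<h\le1 .
\end{equation}
The constants do not depend on $T\in(0,\infty)$, $h$ or $p$.
\end{prop}

\begin{proof}
We may assume $N=1$.

\emph{Step 1. Holomorphic extension.} Extend $p(t)$ to $\R^n$ by an extension operator that is bounded both in $L^2$ and in $H^2$, and put $p(t)=0$ for $t<0$. The function $f=p_t-\Delta p-\lambda p$ vanishes for $x\in W$, and $\|f\|_{\R^n,T}+\|p\|_{\R^n,T}\le C$. Let
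\[
\Gamma(s,\xi)=(4\pi s)^{-n/2}e^{-\xi\cdot\xi/(4s)},\qquad \xi\in\mathbb C^n,
\]
where the dot product is bilinear. Take a smooth $\theta$ with $\theta=1$ on $[0,1]$ and $\theta=0$ on $[2,\infty)$. Integrating the derivative of $s\mapsto\theta(s)e^{\lambda s}\Gamma(s)*p(t-s)$, we obtain
\begin{equation}\label{rep}
p(t,x)=\int_0^2\!\!\int_{\R^n}e^{\lambda s}\Gamma(s,x-x')\big[\theta(s)f(t-s,x')-\theta'(s)p(t-s,x')\big]dx'ds .
\end{equation}
We view this as a function of $x$ with values in $L^2(0,T)$, and estimate it by Minkowski's inequality. Delays do not increase the $L^2(0,T)$ norm, so the bounds are independent of $T$.

The term containing $\theta'$ only involves $s\in[1,2]$. It is entire in $x$, and bounded by a constant on each bounded subset of $\mathbb C^n$. In the other term $x'\notin W$. If $x\in W$, $\eta\in\R^n$ and $|\eta|<\frac12\dist(x,\partial W)$, then $\xi=x+i\eta-x'$ satisfies $\re(\xi\cdot\xi)\ge\frac34|x-x'|^2$. Hence $x\mapsto p(\cdot,x)$ extends holomorphically to the connected open set formed by these points $x+i\eta$, with uniform bounds on its compact subsets. Applying Lemma \ref{small} to $\int_0^Tp(t,\cdot)\phi(t)\,dt$, for all unit vectors $\phi\in L^2(0,T)$, gives \eqref{holder}.

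\emph{Step 2. A right-angled sector at the boundary.} Let $\nu=\nu(\sigma)$ be the inner unit normal at $\sigma\in\partial W$. Choose $R\in(0,1)$ such that $B_{2R}(\sigma+2R\nu)\subset W$ for every $\sigma$, and such that $(\sigma,r)\mapsto\sigma+r\nu$ is a diffeomorphism of $\partial W\times[0,R]$ onto a collar. For $x'\notin W$, the ball condition gives $4R(\sigma-x')\cdot\nu\ge-|\sigma-x'|^2$. Let
\[
S=\{z\in\mathbb C:0<|z|<R,\ |\arg z|<\pi/4\},\qquad \varrho=(\re z^2)^{1/2}.
\]
For $z\in S$ and $\xi=\sigma+z\nu-x'$, we have
\[
\re(\xi\cdot\xi)=|\sigma-x'|^2+2(\re z)(\sigma-x')\cdot\nu+\varrho^2\ge\tfrac12|\sigma-x'|^2+\varrho^2 .
\]
Consequently,
\begin{align*}
\int_0^2|\partial_z^2\Gamma(s,\xi)|\,ds
&\le C\int_0^\infty s^{-n/2}\Big(\frac1s+\frac{|\sigma-x'|^2+|z|^2}{s^2}\Big)e^{-(|\sigma-x'|^2+\varrho^2)/(8s)}ds\\
&\le C\,\frac{|z|^2}{\varrho^2}\,m^{-n},\qquad m:=|\sigma-x'|+\varrho .
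\end{align*}
We also have
\[
\int_{\R^n}m^{-n-1/2}dx'\le C\varrho^{-1/2},\qquad\int_{\partial W}m^{-n+1/2}d\sigma\le C\varrho^{-1/2}.
\]
By the Cauchy--Schwarz inequality, the kernel $m^{-n}$ therefore defines an operator from $L^2(\R^n)$ to $L^2(\partial W)$ of norm at most $C\varrho^{-1/2}$. It follows from \eqref{rep} that $\Phi(z)=\partial_z^2[p(t,\sigma+z\nu)]$ is holomorphic in $S$ with values in $X=L^2((0,T)\times\partial W)$, and that
\begin{equation}\label{sector}
\|\Phi(z)\|_X\le C|z|^2(\re z^2)^{-5/4}.
\end{equation}
The bounded contribution of the $\theta'$ term has been absorbed, since $|z|^2\varrho^{-5/2}\ge1$.

\emph{Step 3. Propagation to the vertex.} Suppose that $\|p\|_{\omega',T}\le e^{-1/h}$. We claim that
\begin{equation}\label{vertex}
\|\Phi(r)\|_X\le Cr^{-1/2}e^{-cr^2/h},\qquad 0<r\le R/4 .
\end{equation}
On the fixed half-disc $\mathcal H=\{\re w>0,\ |w|<R^2/2\}$, define
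\[
\Psi(w)=\frac{\Phi\big(\sqrt{w+r^2/2}\,\big)}{w+r^2/2}.
\]
By \eqref{sector}, $\|\Psi\|_X\le Cr^{-5/2}$ in $\mathcal H$. By \eqref{holder}, $\|\Psi\|_X\le Ce^{-\alpha/h}\le Cr^{-5/2}e^{-\alpha/h}$ on the segment $I=[R^2/8,R^2/4]$. By Hopf's lemma at $w=0$, the harmonic measure of $I$ in $\mathcal H\setminus I$, seen from $r^2/2$, is at least $cr^2$. Since $\log\|\Psi\|_X$ is subharmonic, we get $\|\Psi(r^2/2)\|_X\le Cr^{-5/2}e^{-cr^2/h}$. This is \eqref{vertex}.

We now apply Taylor's formula in $r$ at the point $R/4$, where \eqref{holder} controls $p$ and its first derivative. For $0<r\le R/4$,
\[
\|p(t,\sigma+r\nu)\|_X\le Ce^{-\alpha/h}+C\int_r^\infty\rho^{1/2}e^{-c\rho^2/h}d\rho\le Ce^{-\alpha/h}+Ch^{3/4}e^{-cr^2/(2h)}.
\]
The $L^2(0,R/4)$ norm of the right-hand side is at most $Ch$. The rest of $W$ is compact and is covered by \eqref{holder}. Thus $\|p\|_{W,T}\le Ch$.

If instead $\|p\|_{\omega',T}>e^{-1/h}$, then $\|p\|_{W,T}\le1\le e^{1/h}\|p\|_{\omega',T}$. This proves \eqref{log}.
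\end{proof}

To apply the proposition we need two estimates for the Dirichlet problem. Let $v_t-\Delta v-\lambda v=g$ in $(0,T)\times\Omega$, with $v|_{\partial\Omega}=0$, $v(0)=0$ and $g$ square integrable. First,
\begin{equation}\label{maxreg}
\|v_t-\Delta v\|_{\Omega,T}^2=\|v_t\|_{\Omega,T}^2+\|\Delta v\|_{\Omega,T}^2+\|\nabla v(T)\|^2 .
\end{equation}
Second, let $\omega'\subset\Omega$ be nonempty and open. By the rapid stabilization theorem of \cite{X}, there is a bounded operator $\mathscr F$ such that $\Delta+\lambda+\chi_{\omega'}\mathscr F$ generates an exponentially stable semigroup. The same is true of its adjoint. Writing
\[
v_t-(\Delta+\lambda+\mathscr F^*\chi_{\omega'})v=g-\mathscr F^*\chi_{\omega'}v
\]
gives a bound for $\|v\|_{\Omega,T}$. Then \eqref{maxreg} and elliptic regularity give, uniformly in $T$,
\begin{equation}\label{detect}
\|v\|_{L^2(0,T;H^2(\Omega))}\le C\big(\|g\|_{\Omega,T}+\|v\|_{\omega',T}\big).
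\end{equation}

The constant $\gamma_*$ enters through an elliptic estimate.

\begin{lem}\label{plate}
Under \ref{G1}, every $q\in\mathcal D$ satisfies $\|q\|_G\le\gamma_*\|\Delta q\|+C(\|q\|_U+\|\Delta q\|_U)$.
\end{lem}

\begin{proof}
Under \ref{G1}, the functions admitted in \eqref{gstar} are the nonzero elements of $H^2_0(O)$, extended by zero. Define $q_0\in H^2_0(O)$ by
\[
\int_O\Delta q_0\,\Delta v=\int_O\Delta q\,\Delta v\qquad\text{for all }v\in H^2_0(O).
\]
Then $\|q_0\|_G\le\gamma_*\|\Delta q_0\|\le\gamma_*\|\Delta q\|$. Given $g\in L^2(O)$, let $v\in H^4(O)\cap H^2_0(O)$ solve $\Delta^2v=g$. Extend $\Delta v$ to a function $w\in H^2_0(\Omega)$ with $\|w\|_{H^2}\le C\|g\|_O$. Since $\int_Oq_0g=\int_Ow\,\Delta q$, Green's formula in $\Omega$ gives
\[
\int_O(q-q_0)g=\int_O(q\,\Delta w-w\,\Delta q)=-\int_U(q\,\Delta w-w\,\Delta q).
\]
Hence $\|q-q_0\|_O\le C(\|q\|_U+\|\Delta q\|_U)$. As $q-q_0=q$ in $U$, the lemma follows.
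\end{proof}

\begin{prop}\label{open}
Let $0<h\le1$. For suitable constants $C$ and $\mu$, put
\[
(\gamma_h,K_h)=
\begin{cases}
(\gamma_*+Ch,\ Ce^{1/h})&\text{under the hypotheses of Theorem \ref{T3}},\\
(h,\ Ch^{-\mu})&\text{as an alternative choice, if }\overline G\subset U .
\end{cases}
\]
For every $T\in(0,\infty]$ and $d\in L^2((0,T)\times G)$, there is a control $u$ such that the solution of
\begin{equation}\label{shift}
y_t-\Delta y-\lambda y=\chi_\omega u+\chi_Gd,\qquad y|_{\partial\Omega}=0,
\end{equation}
with $y(0)=0$, satisfies $\|y\|_{O,T}\le\gamma_h\|d\|_{G,T}$ and $\|u\|_{\omega,T}\le K_h\|d\|_{G,T}$.
\end{prop}

\begin{proof}
Let $T<\infty$. Given $f\in L^2((0,T)\times O)$, let $p$ solve $p_t-\Delta p-\lambda p=\chi_Of$, with $p|_{\partial\Omega}=0$ and $p(0)=0$. We first prove that
\begin{equation}\label{dual}
\|p\|_{G,T}\le\gamma_h\|f\|_{O,T}+K_h\|p\|_{\omega,T}.
\end{equation}
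The set $U$ has finitely many components. Each of them is smooth and meets $\omega$. If $\overline G\subset U$, then \eqref{holder}, \eqref{detect} and Young's inequality give \eqref{dual} with the second choice of constants. In all cases, \eqref{log} and \eqref{detect} give
\begin{equation}\label{onU}
\|p\|_{U,T}\le Ch\|f\|_{O,T}+Ce^{1/h}\|p\|_{\omega,T}.
\end{equation}
This proves \eqref{dual} under \ref{G2}.

Suppose now that \ref{G1} holds, that $\lambda=0$, and that \ref{G2} fails. Then $|G\cap O|>0$, so $\gamma_*>0$. Put $\ell=\min\{\gamma_*,\gamma_*^2\tau_1\}$, and define $q$ by $\ell q_t+q=p$, $q(0)=0$. For every measurable $E\subset\Omega$,
\begin{equation}\label{filter}
\|p\|_{E,T}^2=\|q\|_{E,T}^2+\ell^2\|q_t\|_{E,T}^2+\ell\|q(T)\|_E^2 .
\end{equation}
Moreover, $q_t-\Delta q=\chi_O\tilde f$, where $\tilde f$ is obtained from $f$ by the same filter, so that $\|\tilde f\|_{O,T}\le\|f\|_{O,T}$. In $U$ we have $\Delta q=q_t$. Thus \eqref{filter} with $E=U$ and Lemma \ref{plate} yield
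\[
\|q\|_{G,T}\le\gamma_*\|\Delta q\|_{\Omega,T}+C\|p\|_{U,T}.
\]
We insert this in \eqref{filter} with $E=G$. By the choice of $\ell$, Poincar\'e's inequality and \eqref{maxreg},
\begin{align*}
\|p\|_{G,T}&\le\gamma_*\big(\|\Delta q\|_{\Omega,T}^2+\|q_t\|_{\Omega,T}^2+\|\nabla q(T)\|^2\big)^{1/2}+C\|p\|_{U,T}\\
&\le\gamma_*\|f\|_{O,T}+C\|p\|_{U,T}.
\end{align*}
Together with \eqref{onU}, this completes the proof of \eqref{dual}.

Write $\check p(t)=p(T-t)$ and $\check f(t)=f(T-t)$. By \eqref{dual} and the Hahn--Banach theorem, there are $z$ and $u$, with $\|z\|_{O,T}\le\gamma_h\|d\|_{G,T}$ and $\|u\|_{\omega,T}\le K_h\|d\|_{G,T}$, such that
\[
\int_0^T(\chi_Gd,\check p)\,dt=\int_0^T(z,\chi_O\check f)\,dt-\int_0^T(\chi_\omega u,\check p)\,dt\qquad\text{for all }f .
\]
The corresponding solution of \eqref{shift} satisfies $\int_0^T(y,\chi_O\check f)\,dt=\int_0^T(\chi_\omega u+\chi_Gd,\check p)\,dt$. Hence $y=z$ in $(0,T)\times O$. For $T=\infty$, take a weak limit of these controls along a sequence $T\to\infty$.
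\end{proof}

Taking $\lambda=0$ and $K_h=K$, we obtain the upper bounds in \eqref{main} and in the first two items of Theorem \ref{T2} for large $K$. For bounded $K\ge2$ they follow from $\gamma(K)\le1/\tau_1$.

\section{Feedback Design}\label{S4}

We work under the hypotheses of Theorem \ref{T3}. The term $\tilde u$ provides the decay and attenuates $d$. The term $\hat u$ rejects $d_0$.

\subsection{Design of $\tilde u$}

Choose $h=2/\log\kappa$ in Proposition \ref{open}, or $h=\kappa^{-1/(2\mu)}$ with the alternative choice. In both cases $K_h\le C\sqrt\kappa$. By \eqref{detect} with $\omega'=O$, the solution given by that proposition also satisfies $\|y\|_{\Omega,T}\le C\sqrt\kappa\,\|d\|_{G,T}$. To handle an initial state $y_0$, we add the solution of $y_t=(\Delta+\lambda+\chi_\omega\mathscr F)y$, $y(0)=y_0$, where $\mathscr F$ is the stabilizing operator associated with $\omega$. Thus, for all $T$, $y_0$ and $d$, there is a control for \eqref{shift} with
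\begin{equation}\label{cost}
\big(\|y\|_{O,T}^2+\kappa^{-2}\|y\|_{\Omega,T}^2+\kappa^{-2}\|u\|_{\omega,T}^2\big)^{1/2}\le C\|y_0\|+\gamma_0\|d\|_{G,T},
\end{equation}
where $\gamma_0=\gamma_h+C\kappa^{-1/2}$. We fix the constants in Theorem \ref{T3} so that $\gamma>\gamma_0$.

By Lemma \ref{riccati}, there is a bounded self-adjoint operator $P\ge0$ such that, for all $y\in\mathcal D$,
\begin{equation}\label{are}
2(Py,\Delta y+\lambda y)+\|y\|_O^2+\kappa^{-2}\|y\|^2-\kappa^2\|Py\|_\omega^2+\gamma^{-2}\|Py\|_G^2=0 .
\end{equation}
Set $\CC=P+\delta I$, with $0<\delta\le1$. Since $(y,\Delta y)\le0$, replacing $P$ by $\CC$ increases the left-hand side of \eqref{are} by at most $C_\kappa\delta\|y\|^2$. For small $\delta$ we obtain a coercive operator that satisfies
\begin{equation}\label{ari}
2(\CC y,\Delta y+\lambda y)+\|y\|_O^2+\frac{\|y\|^2}{2\kappa^2}-\kappa^2\|\CC y\|_\omega^2+\gamma^{-2}\|\CC y\|_G^2\le0,\qquad y\in\mathcal D .
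\end{equation}
We take $\tilde u=-\kappa^2\chi_\omega\CC y$ and $V(y)=(\CC y,y)$.

\subsection{Design of $\hat u$}

Along a strong solution of \eqref{P} with $u=\tilde u+\hat u$,
\[
\frac{d}{dt}V(y)=2(\CC y,\Delta y)-2\kappa^2\|\CC y\|_\omega^2+2(\chi_G\CC y,d)+2(\chi_\omega\CC y,\hat u+d_0).
\]
As in \cite{CGP}, the choice $\hat u\in-D\chi_\omega\sign(\chi_\omega\CC y)$ and \ref{A2} make the last term nonpositive.

\subsection{Feedback law}

We have arrived at \eqref{feedback}. Note that
\[
2(\chi_G\CC y,d)\le\gamma^{-2}\|\CC y\|_G^2+\gamma^2\|d\|^2,\qquad \kappa^2\|\CC y\|_\omega^2=\kappa^{-2}\|\tilde u\|^2 .
\]
Hence \eqref{ari} gives
\[
\frac{d}{dt}V(y)+2\lambda V(y)+\|y\|_O^2+\frac{\|\tilde u\|^2}{\kappa^2}+\frac{\|y\|^2}{2\kappa^2}\le\gamma^2\|d\|^2 .
\]
Multiplying by $e^{2\lambda t}$ and integrating, we obtain \eqref{diss} for strong solutions.

\section{Well-Posedness}\label{S5}

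We equip $L^2(\Omega)$ with the equivalent inner product $(v,w)_\CC=(\CC v,w)$. The closed loop is the differential inclusion
\begin{equation}\label{incl}
y'+A_1y+A_2y\ni\chi_\omega d_0+\chi_Gd,\qquad y(0)=y_0,
\end{equation}
where $A_1=-\Delta+\kappa^2\chi_\omega\CC$ has domain $\mathcal D$, and $A_2y=D\chi_\omega\sign(\chi_\omega\CC y)$.

\begin{prop}
The operator $A_1+A_2$ is maximal monotone for $(\cdot,\cdot)_\CC$.
\end{prop}

\begin{proof}
By \eqref{ari}, $(A_1y,y)_\CC\ge0$. Since $A_1$ is a bounded perturbation of $-\Delta$, the operator $sI+A_1$ is onto for large $s$. Thus $A_1$ is maximal monotone.

The function $y\mapsto D\|\chi_\omega\CC y\|$ is convex and continuous. Its subdifferential for $(\cdot,\cdot)$ is $\CC A_2$, so its subdifferential for $(\cdot,\cdot)_\CC$ is $A_2$. Hence $A_2$ is maximal monotone and everywhere defined. The sum of two maximal monotone operators is maximal when one of them is everywhere defined \cite[Chapter II]{B}.
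\end{proof}

We use the following facts from \cite[Chapter III]{B}. If $y_0\in\mathcal D$ and the right-hand side belongs to $W^{1,1}(0,T;L^2(\Omega))$, then \eqref{incl} has a unique strong solution. The map from data to solutions extends continuously from $L^2(\Omega)\times L^1(0,T;L^2(\Omega))$ to $C([0,T];L^2(\Omega))$, and this extension defines the unique weak solution.

Approximate $y_0$ by elements of $\mathcal D$, and mollify $d$ and $d_0$ in time. This preserves \ref{A2}. The corresponding strong solutions satisfy \eqref{diss}, and every term passes to the limit. Theorem \ref{T3} is proved.

\section{Lower Bounds and Exact Rejection}\label{S6}

In this section $y_0=0$ and $d_0=0$, and $u$ is any control with $\|u\|_{\omega,\infty}\le K\|d\|_{G,\infty}$. By \eqref{maxreg},
\begin{equation}\label{apriori}
\|y\|_{L^2(0,\infty;H^2(\Omega))}\le C(1+K)\|d\|_{G,\infty}.
\end{equation}

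\begin{proof}[End of the proof of Theorem \ref{T1}]
Let $p$ be admitted in \eqref{gstar}, with $\|p\|_G=1$. Take $\theta\in C_c^\infty(0,1)$ with $\int\theta^2=1$. Put $\theta_T(t)=T^{-1/2}\theta(t/T)$ and $d=\theta_T\chi_Gp$, so that $\|d\|_{G,\infty}=1$. Since $p=0$ in $\omega$,
\[
\frac{d}{dt}(y,p)=(y,\Delta p)+\theta_T .
\]
We multiply by $\theta_T$ and integrate. As $\Delta p$ vanishes outside $\overline O$, \eqref{apriori} gives
\[
1\le\|y\|_{O,\infty}\|\Delta p\|+CT^{-1}(1+K)\|p\|.
\]
Taking the infimum over $u$ and letting $T\to\infty$, we get $\gamma(K)\ge1/\|\Delta p\|$. Thus $\gamma(K)\ge\gamma_*$.

Condition \ref{G2} clearly implies $\gamma_*=0$. Suppose that it fails. If $|G\cap O|>0$, a function in $C_c^\infty(O)$ shows that $\gamma_*>0$. Otherwise $|G\cap H|>0$ for some component $H$ of $\Omega\setminus\overline O$ disjoint from $U$. The boundary of $H$ is a union of components of $\partial O$ and $\partial\Omega$, and it meets $\partial O$ because $\Omega$ is connected. Let $p$ be harmonic in $H$, equal to $1$ on $\partial H\cap\partial O$ and to $0$ on $\partial H\cap\partial\Omega$. It is positive in $H$ and smooth in $\overline H$. Extend it smoothly into a thin collar inside $O$, and by zero elsewhere. The extension is admitted in \eqref{gstar}, so again $\gamma_*>0$.
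\end{proof}

The remaining lower bounds express that a control of size $K$ needs a time of order $1/\log K$ to be felt at a positive distance.

\begin{lem}\label{delay}
Suppose that $B_{4\rho}(x_0)\subset\Omega\setminus\overline\omega$, and that $d$ is supported in $B_\rho(x_0)$. Let $K\ge2$ be such that $h=\rho^2/\log K\le1$. Let $\Gamma*d$ be the solution of the heat equation in $\R^n$ with source $d$ and zero initial value. Then
\[
|y-\Gamma*d|\le CK^{-1}\|d\|_{G,\infty}\qquad\text{in }(0,h)\times B_\rho(x_0).
\]
\end{lem}

\begin{proof}
Let $\Gamma_\Omega$ be the Dirichlet heat kernel, and let $x\in B_\rho(x_0)$ and $t\le h$. For real $\xi$ with $|\xi|\ge3\rho$, we have $\Gamma(t,\xi)\le Ce^{-2\rho^2/h}=CK^{-2}$. Hence $0\le\Gamma_\Omega(t,x,x')\le CK^{-2}$ for $x'\in\omega$. For $x'\in B_\rho(x_0)$, the maximum principle gives $0\le\Gamma(t,x-x')-\Gamma_\Omega(t,x,x')\le CK^{-2}$. The result follows from Duhamel's formula and the bound on $u$.
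\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T2}]
Since $\gamma$ is nonincreasing, it suffices to consider large $K$.

\emph{First item.} Apply Lemma \ref{delay} at the given $x_0\in\partial O$, with a fixed small $\rho$. For small $h$ there are balls $B\subset G$ and $B'\subset O$ of radius $\sqrt h$, tangent to each other at $x_0$. Let $d$ be the characteristic function of $(0,h)\times B$. Parabolic scaling gives $\|\Gamma*d\|_{B',h}=c_nh\|d\|_{G,\infty}$, with $c_n>0$. Therefore
\[
\gamma(K)\ge c_nh-C/K\ge c/\log K .
\]

\emph{Third item.} Let $W$ be a component of $\Omega\setminus\overline\omega$ that meets both $O$ and $G$ in positive measure. By \ref{G2}, the set $G$ has a density point $x_0\in W\setminus\overline O$. Fix $\rho$ with $B_{4\rho}(x_0)\subset W\setminus\overline O$, and put $B=B_{\rho/4}(x_0)$. Let $W'$ be a component of $W\setminus\overline B$ that meets $O$. It is smooth and adjacent to $B$, so it contains a closed ball $B'\subset B_{\rho/2}(x_0)$.

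Take $h$ as in Lemma \ref{delay}, and let $d$ be the characteristic function of $(0,h)\times(G\cap B)$. For $x\in B'$, $x'\in B$ and $h/2\le s\le h$, we have $\Gamma(s,x-x')\ge cK^{-9/32}$. Thus $\Gamma*d\ge chK^{-9/32}$ in $(3h/4,h)\times B'$. For large $K$, the lemma gives
\[
\|y\|_{B',h}\ge\big(chK^{-9/32}-C/K\big)\|d\|_{G,\infty}\ge K^{-1/2}\|d\|_{G,\infty}.
\]
On the other hand, $y$ solves the homogeneous heat equation in $W'$. By \eqref{holder} with $\omega'=O\cap W'$, and by \eqref{apriori},
\[
\|y\|_{B',h}\le C\|y\|_{O,\infty}^\alpha\big(K\|d\|_{G,\infty}\big)^{1-\alpha}.
\]
These two inequalities give $\gamma(K)\ge cK^{-\beta}$.

Suppose finally that there is no such component $W$. The components of $\Omega\setminus\overline\omega$ have disjoint closures. Choose $\zeta\in C^\infty(\overline\Omega)$ equal to $0$ on those that meet $O$, and equal to $1$ on the others. Let $w$ be the solution of \eqref{P} with $u=0$. The function
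\[
u=(\zeta-1)\chi_Gd-2\nabla\zeta\cdot\nabla w-(\Delta\zeta)w
\]
vanishes almost everywhere outside $\omega$, depends linearly and causally on $d$, and satisfies $\|u\|_{\omega,\infty}\le C\|d\|_{G,\infty}$. The corresponding state is $y=\zeta w$, which vanishes in $O$.
\end{proof}

\section{Localized Measurements}\label{S7}

We prove Theorem \ref{T4} by using the following lemma twice, once for the sensor and once, by duality, for the actuator. Here $e^{t\Delta}$ is the Dirichlet semigroup.

\begin{lem}\label{runge}
Let $E$ be a smooth open set with $\overline E\subset\Omega$, and let $\omega'\subset\Omega\setminus\overline E$ be open. Let $\Sigma$ be a compact subset of the union of the components of $\Omega\setminus\overline E$ that meet $\omega'$. Let $L$ be a differential operator of order at most one, with bounded coefficients supported in $\Sigma$. For every $\varepsilon\in(0,1)$ there is a finite rank operator $F:L^2(\omega')\to L^2(\Sigma)$ such that, in operator norm,
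\[
\|F\|\le C\varepsilon^{-\mu},\qquad\|(L-F\chi_{\omega'})e^{t\Delta}\chi_E\|\le C\varepsilon e^{-\tau_1t},\qquad\|F\chi_{\omega'}e^{t\Delta}\chi_E\|\le Ce^{-\tau_1t}\qquad(t>0).
\]
\end{lem}

\begin{proof}
We may replace $\omega'$ by a union of balls, one compactly contained in each of the components that it meets. In each such component choose a connected, relatively compact open subset containing the closure of that ball and the corresponding part of $\Sigma$. Let $W'$ be the union of these subsets.

The function $e^{t\Delta}\chi_Ef$, extended by zero to $t<0$, solves the heat equation in $\R\times(\Omega\setminus\overline E)$. By the interior analyticity estimates in $x$, there is $\delta>0$ such that, at each time, it extends holomorphically to $\mathcal W=W'+iB_\delta(0)$ with modulus at most $Ce^{-\tau_1t}\|f\|$.

Let $\mathcal B$ be the real Hilbert space of square integrable holomorphic functions in $\mathcal W$ that are real on $W'$. Lemma \ref{small}, applied on slightly smaller sets, and Young's inequality give
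\[
\|Lg\|^2\le\varepsilon^2\|g\|_{\mathcal B}^2+M^2\|g\|_{\omega'}^2,\qquad g\in\mathcal B,\quad M=C\varepsilon^{-\mu}.
\]
Thus the map $(\varepsilon g,M\chi_{\omega'}g)\mapsto Lg$ extends to a linear contraction from $\mathcal B\times L^2(\omega')$ to $L^2(\Sigma)$. Its second component provides $F_0$ with $\|F_0\|\le M$ and $\|(L-F_0\chi_{\omega'})g\|\le\varepsilon\|g\|_{\mathcal B}$.

By Montel's theorem $L:\mathcal B\to L^2(\Sigma)$ is compact. Hence there is a finite rank orthogonal projection $\Pi$ with $\|(L-\Pi L)g\|\le\varepsilon\|g\|_{\mathcal B}$. The operator $F=\Pi F_0$ satisfies $\|(L-F\chi_{\omega'})g\|\le2\varepsilon\|g\|_{\mathcal B}$, and therefore also $\|F\chi_{\omega'}g\|\le C\|g\|_{\mathcal B}$. It remains to take $g=e^{t\Delta}\chi_Ef$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Sufficiency.} The closures of $G$ and $O$ are disjoint and contained in $\Omega$, so $\overline G\subset U$ and $\overline O\subset U_s$. Choose $\zeta\in C^\infty(\overline\Omega)$ equal to $1$ near $\Omega\setminus U$, and equal to $0$ in $U$ outside a thin neighborhood of $\overline O$. Then $\zeta=1$ in $O$, $\zeta=0$ in $G$, and $\Sigma=\operatorname{supp}\nabla\zeta$ is a compact subset of $U\cap U_s$. Put $L=-2\nabla\zeta\cdot\nabla-\Delta\zeta$.

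Let $F_1$ be given by Lemma \ref{runge} for $(G,\omega_s,L)$, and let $F_2$ be given by the same lemma for $(O,\omega,\chi_\Sigma)$. Set $F=-F_2^*F_1$. The system \eqref{P}, \eqref{outfb} is a bounded perturbation of two heat equations, and is therefore well posed. The difference $w=y-z$ solves \eqref{P} with $u=0$.

Suppose first that $y_0=0$. Then $(\partial_t-\Delta)(\zeta w)=Lw$. Consequently, in $O$,
\[
y(t)=\int_0^te^{(t-s)\Delta}\Big[(L-F_1\chi_{\omega_s})w(s)+(\chi_\Sigma-\chi_\omega F_2^*)F_1\chi_{\omega_s}w(s)\Big]ds .
\]
Taking adjoints in the lemma gives $\|\chi_Oe^{t\Delta}(\chi_\Sigma-\chi_\omega F_2^*)\|\le C\varepsilon e^{-\tau_1t}$. With Duhamel's formula for $w$ and the two bounds for $F_1$, we get
\[
\|y(t)\|_O\le C\varepsilon\int_0^t(t-s)e^{-\tau_1(t-s)}\|d(s)\|\,ds .
\]
A nonzero $y_0$ adds at most $(1+t\|F\|)e^{-\tau_1t}\|y_0\|$. After rescaling $\varepsilon$ we obtain \eqref{outest}. Since $u=F\chi_{\omega_s}w$, the control gain is finite, and every positive level is attained.

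\emph{Necessity.} Theorem \ref{T1} gives \ref{G2}. As $G$ is open and disjoint from $\overline O$, this means $G\subset U$.

Suppose that $O$ meets a component $H$ of $\Omega\setminus\overline G$ which does not meet $\omega_s$. Take a nonnegative, nonzero $\theta\in C_c^\infty(0,1)$. Let $w$ solve the heat equation in $H$, with $w(0)=0$, $w=\theta(t)$ on $\partial H\cap\partial G$ and $w=0$ on $\partial H\cap\partial\Omega$. It is smooth, eventually positive in $H$, and decays exponentially with its derivatives. Extend it into a thin collar inside $G$ by a fixed linear $H^2$ extension operator, and by zero elsewhere.

Then $d=w_t-\Delta w$ is square integrable and supported in $\overline G$, while $w=0$ in $\omega_s$. An output feedback with finite control gain sends the zero measurement to the zero control. So $y=w$ is the closed-loop solution for this $d$, and no level below $\|w\|_{O,\infty}/\|d\|_{G,\infty}>0$ is attained.
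\end{proof}

\section{Concluding Remarks and Perspectives}\label{S8}

For the heat equation, whether an unmatched disturbance can be attenuated arbitrarily well depends only on which components of $\Omega\setminus\overline O$ contain the disturbance and the actuator. Distances enter through the price. This price can be high: if the disturbance touches $O$ along an open piece of its boundary, a residual $\varepsilon$ requires a control gain $e^{c/\varepsilon}$, whatever the design.

Several questions remain open. When neither \ref{G1} nor \ref{G2} holds, we have shown that $\lim\gamma(K)\ge\gamma_*>0$, but not that equality holds. We have not identified the optimal power of $K$ in Theorem \ref{T2}, nor the limit of $\gamma(K)\log K$ in its first item, if this limit exists. Theorem \ref{T4} leaves out the case in which $G$ touches or overlaps $O$. Finally, Proposition \ref{interp} relies on the explicit heat kernel. It would be interesting to know whether the order $1/\log K$ persists for bounded potentials, and what replaces it for the Stokes system of \cite{CGPP}, where the pressure transmits the control instantaneously.

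\appendix

\section{The Riccati Equation}

The following argument is standard in $H^\infty$ control \cite{T,vK}. We include it because our hypothesis only concerns open-loop controls.

\begin{lem}\label{riccati}
Suppose that, for all $T$, $y_0$ and $d$, some control for \eqref{shift} with $y(0)=y_0$ satisfies \eqref{cost}. If $\gamma>\gamma_0$, then \eqref{are} has a bounded self-adjoint solution $P\ge0$.
\end{lem}

\begin{proof}
Put $A=\Delta+\lambda$, $Q=\chi_O+\kappa^{-2}I$ and $R=\kappa^2\chi_\omega-\gamma^{-2}\chi_G$. By the contraction principle, the equation
\[
P(t)=\int_0^te^{(t-s)A}\big(Q-P(s)RP(s)\big)e^{(t-s)A}\,ds
\]
has a strongly continuous self-adjoint solution, which can be continued as long as it stays bounded. Let $T$ belong to its interval of existence. For solutions of \eqref{shift} with $y(0)=y_0$, set
\[
J_T(u,d)=\int_0^T\big((Qy,y)+\kappa^{-2}\|u\|^2-\gamma^2\|d\|^2\big)dt,\qquad \pi(t)=P(T-t)y(t).
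\]
Differentiating $(\pi,y)$ for regular data, and then using density, we obtain
\begin{equation}\label{squares}
J_T(u,d)=(P(T)y_0,y_0)+\kappa^{-2}\|u+\kappa^2\pi\|_{\omega,T}^2-\gamma^2\|d-\gamma^{-2}\pi\|_{G,T}^2 .
\end{equation}
For each $d$, the feedback $u=-\kappa^2\chi_\omega\pi$ gives $J_T\le(P(T)y_0,y_0)$.

Let $(u^*,d^*)$ be generated by the two feedbacks $u=-\kappa^2\chi_\omega\pi$ and $d=\gamma^{-2}\chi_G\pi$. Both squares in \eqref{squares} vanish at $(u^*,d^*)$. Thus $u^*$ is a critical point of the convex function $J_T(\cdot,d^*)$, and hence a minimizer. It follows that
\[
(P(T)y_0,y_0)=\sup_d\inf_uJ_T(u,d).
\]
This quantity is nonnegative, as the choice $d=0$ shows. It is nondecreasing in $T$, because $d$ can be extended by zero. By \eqref{cost}, it is at most
\[
\sup_{s\ge0}\big[(C\|y_0\|+\gamma_0s)^2-\gamma^2s^2\big]=\frac{C^2\gamma^2}{\gamma^2-\gamma_0^2}\|y_0\|^2 .
\]
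Therefore $P(t)$ exists for all $t$ and converges strongly to some $P\ge0$. For $y\in\mathcal D$, the derivative of the bounded function $(P(t)y,y)$ converges to the left-hand side of \eqref{are}. This limit must be zero.
\end{proof}

\section{Propagation of Smallness}

This lemma is classical. See \cite{AEWZ} for stronger forms.

\begin{lem}\label{small}
Let $\mathcal W\subset\mathbb C^n$ be a connected open set containing a closed ball $B$ of $\R^n$, and let $E\subset\mathcal W$ be compact. There are $C$ and $\alpha\in(0,1)$ such that every bounded holomorphic function $g$ in $\mathcal W$ satisfies
\[
\max_{|j|\le2}\sup_E|\partial^jg|\le C\|g\|_{L^2(B)}^\alpha\big(\sup_{\mathcal W}|g|\big)^{1-\alpha}.
\]
\end{lem}

\begin{proof}
Assume $\sup_{\mathcal W}|g|=1$. Cauchy's estimates bound $\nabla g$ on $B$, so $\sup_B|g|\le C\|g\|_{L^2(B)}^{2/(n+2)}$. Let $x$ be a real point near the center of $B$, and let $\eta$ be a real unit vector. Apply the two-constants theorem to $z\mapsto g(x+z\eta)$ on the two halves of a fixed small disc. This bounds $|g|$ by $C\|g\|_{L^2(B)}^\alpha$ on a complex ball. Hadamard's three-circles theorem, applied on complex lines along finitely many chains of balls, carries such a bound to a neighborhood of $E$, with a smaller $\alpha$. Cauchy's estimates then give the bound on the derivatives.
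\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AEWZ} J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang. Observability inequalities and measurable sets. \emph{J. Eur. Math. Soc.}, 16, 2014.

\bibitem{BMP} I.~Balogoun, S.~Marx, and F.~Plestan. Sliding mode control for a class of linear infinite-dimensional systems. \emph{IEEE Trans. Automat. Control}, 70, 2025.

\bibitem{BMR} C.~Bergeling, K.~A. Morris, and A.~Rantzer. Closed-form H-infinity optimal control for a class of infinite-dimensional systems. \emph{Automatica}, 117, 2020.

\bibitem{B} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{CGP} C.~Calle, P.~Guzm\'an, and H.~Parada. Rapid stabilization of the heat equation with localized disturbance. arXiv:2512.19160, 2025.

\bibitem{CGPP} C.~Calle, P.~Guzm\'an, H.~Parada, and J.~Prada. Rapid stabilization for Stokes and Navier--Stokes systems with localized disturbance. arXiv:2610.31790, 2026.

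\bibitem{CDGG} M.~Cassier, T.~DeGiovanni, S.~Guenneau, and F.~Guevara Vasquez. Active exterior cloaking for the two-dimensional Helmholtz equation with complex wavenumbers and application to thermal cloaking. \emph{Philos. Trans. Roy. Soc. A}, 380, 2022.

\bibitem{C} R.~F. Curtain. Disturbance decoupling by measurement feedback with stability for infinite-dimensional systems. \emph{Internat. J. Control}, 43, 1986.

\bibitem{DK} A.~Debrouwere and T.~Kalmes. Quantitative Runge type approximation theorems for zero solutions of certain partial differential operators. Preprint, 2022.

\bibitem{EGP} A.~Enciso, M.~\'A. Garc\'ia-Ferrero, and D.~Peralta-Salas. Approximation theorems for parabolic equations and movement of local hot spots. \emph{Duke Math. J.}, 168, 2019.

\bibitem{EFV} L.~Escauriaza, F.~J. Fern\'andez, and S.~Vessella. Doubling properties of caloric functions. \emph{Appl. Anal.}, 85, 2006.

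\bibitem{HP} J.-P. Humaloja and L.~Paunonen. Active disturbance rejection for boundary control systems. arXiv:2607.19144, 2026.

\bibitem{J} B.~F. Jones, Jr. An approximation theorem of Runge type for the heat equation. \emph{Proc. Amer. Math. Soc.}, 52, 1975.

\bibitem{LRC} M.~Labbadi, C.~Roman, and Y.~Chitour. On robust fixed-time stabilization of the Cauchy problem in Hilbert spaces. arXiv:2601.08335, 2026.

\bibitem{MRR} P.~Martin, L.~Rosier, and P.~Rouchon. On the reachable states for the boundary control of the heat equation. \emph{Appl. Math. Res. Express}, 2016.

\bibitem{RS} A.~R\"uland and M.~Salo. Quantitative Runge approximation and inverse problems. \emph{Int. Math. Res. Not.}, 2019.

\bibitem{SW} A.~Strohmaier and A.~Waters. Analytic properties of heat equation solutions and reachable sets. \emph{Math. Z.}, 302, 2022.

\bibitem{T} G.~Tadmor. Worst-case design in the time domain: the maximum principle and the standard $H_\infty$ problem. \emph{Math. Control Signals Systems}, 3, 1990.

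\bibitem{vK} B.~van Keulen. \emph{$H_\infty$-Control for Distributed Parameter Systems: A State-Space Approach}. Birkh\"auser, 1993.

\bibitem{W} J.~C. Willems. Almost invariant subspaces: an approach to high gain feedback design, Parts I and II. \emph{IEEE Trans. Automat. Control}, 26, 1981, and 27, 1982.

\bibitem{X} S.~Xiang. Quantitative rapid and finite time stabilization of the heat equation. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024.

\bibitem{ZGP} R.-X. Zhao, B.-Z. Guo, and L.~Paunonen. Robust output regulation for multi-dimensional heat equation under boundary control. \emph{Automatica}, 171, 2025.

\bibitem{ZL} G.~Zheng and J.~Li. Stabilization for the multi-dimensional heat equation with disturbance on the controller. \emph{Automatica}, 82, 2017.

\bibitem{Z} H.~Zwart. \emph{Geometric Theory for Infinite Dimensional Systems}. Lecture Notes in Control and Information Sciences 115, Springer, 1989.

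\end{thebibliography}

\end{document}
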